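\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathbf{Q}}
\newcommand{\QC}{\mathbf{Q}_{\mathbf{C}}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\vol}{\mathrm{vol}_w}

\begin{document}

\title{\bf A Short Proof of the Exact Distribution of\\ Constrained Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Chen and Zhou on the
order statistics produced by randomized algorithms under constraints. No
continuity of the population distribution is assumed. Each accepted sample
receives one of finitely many labels, and the probability of any sequence of
labels is the volume of a box in the unit cube. Adding up boxes gives the
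exact distribution, the distribution-free inequality and its case of equality.
We also correct the printed form of the equality condition.
\end{abstract}

\section{Introduction}

Worst-case robustness analysis of control systems leads to NP-hard problems
\cite{Braatz}, and random sampling of the uncertain parameters is a standard
way around this obstacle \cite{SR}. Khargonekar and Tikku \cite{KT} and Tempo,
Bai and Dabbene \cite{TBD} bounded the number of samples needed to estimate an
extreme value of a performance index. Chen and Zhou studied the same question
through order statistics, first without constraints \cite{CZ1} and then with
them \cite{CZ2}. Their main result \cite[Theorem 1]{CZ2} gives the joint
distribution of the population fractions at or below $k$ order statistics,
together with a distribution-free upper bound. The performance index may have
atoms.

Their proof evaluates two multinomial sums, one for the actual sample and one
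for a uniform sample. To match the sums, it perturbs the thresholds, deletes
redundant constraints on both sides and conditions on the stopping time. A
shorter route is the quantile transformation, the classical tool for order
statistics of discontinuous populations; see Scheff\'e and Tukey \cite{ST} and
Reiss \cite{Reiss}. This is the simplest earlier method known to us, and we
take it as the benchmark. The inequality for a single order statistic is also
familiar in conformal prediction \cite{ABB,Hulsman}.

The proof given here needs neither the multinomial sums nor a quantile function.
A single product formula passes directly from the stopped sampling process to
volume in the unit cube, and ties and coinciding thresholds require no separate
treatment. The ingredients are old. Describing order statistics by counts is
classical \cite{David}, and comparing these counts with those of a uniform
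sample is the idea behind \cite{CZ1,CZ2}. Summing a geometric series over
rejected draws is the usual justification of rejection sampling
\cite{Devroye}. Our contribution is to combine them so that the intermediate
constructions are no longer needed.

One clause of the theorem has to be corrected. The proof in \cite{CZ2} arrives
at the right criterion for equality, but then rewrites it in a form that is not
equivalent, and it is this form that appears in the statement. We prove the
right criterion and determine when the printed one fails.

Section 2 sets up the sampling problem. Section 3 proves the theorem and
compares the proof with the quantile method. Section 4 records the consequences
for tolerance limits and sample size.

\section{Preliminaries and Problem Formulation}

Let $\vol$ be a probability measure on a parameter space $\Q$. The parameters
that satisfy the constraints form a measurable subset $\QC$, and we assume that
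$\rho:=\vol(\QC)>0$. A performance index is any measurable function
$u:\QC\to\mathbb{R}$. Its distribution function is
\[
F_u(x):=\frac{1}{\rho}\,\vol\{q\in\QC:\ u(q)\le x\}.
\]

Fix an integer $N\ge1$, the constrained sample size (denoted $N_c$ in
\cite{CZ2}). Draw parameters independently from $\vol$, accept those in $\QC$
and reject the others. Stop at the $N$th acceptance. The total number $L$ of
draws is almost surely finite because $\rho>0$. Let
$\hat u_1\le\dots\le\hat u_N$ be the values of $u$ at the accepted samples,
arranged in order. This procedure is the \emph{indirect approach} of
\cite{CZ2}.

Given integers $1\le i_1<\dots<i_k\le N$ and levels
$0<t_1\le\dots\le t_k\le1$, the problem is to compute
\[
F(t_1,\dots,t_k):=\Pr\{F_u(\hat u_{i_s})<t_s,\ s=1,\dots,k\}.
\]

\section{Exact Distribution}

Put $i_0=0$, $i_{k+1}=N+1$, $x_0=0$, $x_{k+1}=1$ and $d_s=i_{s+1}-i_s-1$. For
$p\in[0,1]^k$ define\footnote{In \cite{CZ2} the factor $N!$ is printed after
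the product sign. It is to be taken once.}
\begin{align*}
f(x_1,\dots,x_k)&:=N!\prod_{s=0}^{k}\frac{(x_{s+1}-x_s)^{d_s}}{d_s!},\\
\D_p&:=\{x\in\mathbb{R}^k:\ 0\le x_1\le\dots\le x_k,\ \
        x_s\le p_s\text{ for each }s\},\\
\V_p&:=\{y\in(0,1]^N:\ \text{for each $s$, at least $i_s$ coordinates of $y$
        are $\le p_s$}\}.
\end{align*}
We write $|\cdot|$ for Lebesgue measure. The following lemma is the textbook
formula for uniform order statistics \cite{David}. We include its proof so that
the argument depends on no cited result.

\begin{lemma}\label{lem}
$|\V_p|=\int_{\D_p}f(x)\,dx$.
\end{lemma}

\begin{proof}
The set $\V_p$ is invariant under permutations of the coordinates, so $|\V_p|$
is $N!$ times the volume of
$\{0<y_1<\dots<y_N<1,\ y_{i_s}\le p_s\text{ for each }s\}$. Fix $x_s=y_{i_s}$
for $s=1,\dots,k$. The other coordinates form an increasing $d_s$-tuple in each
interval $(x_s,x_{s+1})$, $0\le s\le k$. By the same symmetry, these tuples
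fill a volume $(x_{s+1}-x_s)^{d_s}/d_s!$. Multiply over $s$ and integrate
over $x$.
\end{proof}

\begin{theorem}[Chen and Zhou]\label{main}
Let $\tau_s:=\sup\{F_u(x):\ F_u(x)<t_s\}$ for $s=1,\dots,k$. Then
\begin{equation}\label{eq:main}
F(t_1,\dots,t_k)=\int_{\D_\tau}f(x)\,dx\ \le\ \int_{\D_t}f(x)\,dx,
\end{equation}
with equality if and only if $\tau_s=t_s$ for every $s$.
\end{theorem}

\begin{proof}
Let $A_s:=\{q\in\QC:\ F_u(u(q))<t_s\}$. Since $F_u$ is nondecreasing and
$t_s>0$, the set $\{x:F_u(x)<t_s\}$ is the union of a nondecreasing sequence of
half-lines $(-\infty,z_n]$. Hence
\begin{equation}\label{eq:mass}
\vol(A_s)=\rho\lim_{n\to\infty}F_u(z_n)=\rho\,\tau_s .
\end{equation}
Put $A_{k+1}=\QC$, $\tau_0=0$ and $\tau_{k+1}=1$, and label each $q\in\QC$ by
the least $s$ with $q\in A_s$. The sets $A_s$ increase with $s$, so a draw is
rejected with probability $1-\rho$ and is accepted with label $s$ with
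probability $\rho(\tau_s-\tau_{s-1})$.

The labels of the accepted samples, in the order drawn, form a word in
$\{1,\dots,k+1\}^N$. Summing over the number $m_j$ of rejections immediately
before the $j$th acceptance, we find that the word $a=(a_1,\dots,a_N)$ has
probability
\begin{equation}\label{eq:box}
\sum_{m_1,\dots,m_N\ge0}\ \prod_{j=1}^N(1-\rho)^{m_j}\rho\,
(\tau_{a_j}-\tau_{a_j-1})
=\prod_{j=1}^N(\tau_{a_j}-\tau_{a_j-1}).
\end{equation}
This is the volume of the box $B_a:=\prod_{j}(\tau_{a_j-1},\tau_{a_j}]$. These
boxes, some of which may be empty, partition $(0,1]^N$.

Call a word \emph{good} if, for each $s\le k$, at least $i_s$ of its letters
are $\le s$. The inequality $F_u(\hat u_{i_s})<t_s$ says that at least $i_s$
accepted samples lie in $A_s$, so $F(t_1,\dots,t_k)$ is the probability of a
good word. For $y\in B_a$ we have $y_j\le\tau_s$ exactly when $a_j\le s$, so
$\V_\tau$ is the union of the boxes of good words. Since $\tau_s\le t_s$, we
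also have $\V_\tau\subseteq\V_t$. Therefore
\[
F(t_1,\dots,t_k)=\sum_{a\text{ good}}|B_a|=|\V_\tau|\le|\V_t|,
\]
which is \eqref{eq:main} by Lemma~\ref{lem}.

If $\tau=t$, equality is clear. If $\tau_s<t_s$ for some $s$, the box
$(0,t_1]^{\,i_s-1}\times(\tau_s,t_s]^{\,N-i_s+1}$ has positive volume. It lies
in $\V_t$, because its points have at least $i_s-1$ coordinates $\le t_1$ and
all coordinates $\le t_s$. It misses $\V_\tau$, because its points have fewer
than $i_s$ coordinates $\le\tau_s$. So the inequality is strict.
\end{proof}

\begin{remark}[The equality condition]\label{rem:eq}
The proof in \cite{CZ2} also ends with the criterion $\tau_s=t_s$, but restates
it as follows: for each $s$,
\begin{equation}\label{eq:printed}
\Pr\{u(q)<x_s^*\mid q\in\QC\}=t_s\quad\text{for some }x_s^*.
\end{equation}
This does not imply equality. Take $q$ uniform on $\Q=\QC=[0,1]$, let $u$ be
the indicator function of $(\frac12,1]$, and let $N=k=i_1=1$ and
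$t_1=\frac12$. Then \eqref{eq:printed} holds with $x_1^*=1$. However,
$F_u(\hat u_1)\in\{\frac12,1\}$, so $F(t_1)=0$, while the upper bound in
\eqref{eq:main} is $\frac12$.

To see how much of the printed criterion is true, let
$\alpha_s:=\sup\{x:F_u(x)<t_s\}$. It is finite if $t_s<1$ and may be $+\infty$
if $t_s=1$. Right-continuity gives $\{x:F_u(x)<t_s\}=(-\infty,\alpha_s)$, so
\eqref{eq:mass} reads
\[
\tau_s=\Pr\{u(q)<\alpha_s\mid q\in\QC\}.
\]
Thus \emph{equality holds in \eqref{eq:main} if and only if
\eqref{eq:printed} holds with $x_s^*=\alpha_s$ for every $s$}. In particular,
\eqref{eq:printed} is necessary, provided $x_s^*=+\infty$ is allowed when
$t_s=1$. Suppose conversely that \eqref{eq:printed} holds but $\tau_s<t_s$.
Then $x_s^*>\alpha_s$, and for $\alpha_s\le x<x_s^*$ we have
$t_s\le F_u(x)\le\Pr\{u(q)<x_s^*\mid q\in\QC\}=t_s$. So \eqref{eq:printed} is
also sufficient, except when $F_u$ jumps to one of the levels $t_s$ and then
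stays there on an interval, as in the example.
\end{remark}

\begin{remark}[Comparison with the quantile method]
That method also needs Lemma~\ref{lem} and an argument for strictness. To reach
the identity $F(t_1,\dots,t_k)=|\V_\tau|$, it takes four steps.
\begin{itemize}
\item[(a)] Show that the accepted values of $u$ are independent with
distribution function $F_u$.
\item[(b)] Introduce $G(y)=\inf\{x:F_u(x)\ge y\}$, and deduce from
right-continuity that $G(y)\le x$ if and only if $y\le F_u(x)$.
\item[(c)] Conclude that the sample has the law of $G(U_1),\dots,G(U_N)$ with
independent uniform $U_j$, and that $G$ carries order statistics to order
statistics.
\item[(d)] Analyze $F_u\circ G$, which is not the identity when there are
atoms, to show that $\{y\in(0,1):F_u(G(y))<t_s\}$ equals $(0,\tau_s)$ up to an
endpoint.
\end{itemize}
Formula \eqref{eq:box} is the computation behind (a), carried out for finitely
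many labels, and its value is already the required volume. Steps (b)--(d) are
replaced by \eqref{eq:mass}, which comes straight from the definition of
$\tau_s$, and by counting letters. No inverse function or auxiliary sample is
constructed, and the proof of Theorem~\ref{main} never examines a jump or a
flat piece of $F_u$.
\end{remark}

The same formula shows that the duration of the sampling is irrelevant, which
is Corollary 1 of \cite{CZ2}.

\begin{corollary}
Conditioning on an event $\{N_1\le L\le N_2\}$ of positive probability does not
change $F(t_1,\dots,t_k)$.
\end{corollary}

\begin{proof}
Since $L=N+\sum_jm_j$, the event restricts the range of summation in
\eqref{eq:box}. This multiplies the probability of every word by the same
factor, so the conditional probability of the word $a$ is still $|B_a|$.
\end{proof}

\section{Tolerance Limits and Sample Size}

Finally, we state the one-sided consequences of Theorem~\ref{main} with the
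corrected equality condition. In the unconstrained case, that condition is
given correctly in \cite[Theorem 3]{CZ1}. Fix $\varepsilon,\delta\in(0,1)$ and
put
\[
\theta:=\sup\{F_u(x):\ F_u(x)<1-\varepsilon\}\le1-\varepsilon .
\]
We treat upper limits. Lower limits follow on replacing $u$ by $-u$.

\begin{corollary}
For $1\le m\le N$,
\[
\Pr\{F_u(\hat u_m)\ge1-\varepsilon\}
=1-\int_0^{\theta}\frac{N!}{(m-1)!\,(N-m)!}\,x^{m-1}(1-x)^{N-m}\,dx .
\]
In particular, the condition $N\ge\ln\delta/\ln(1-\varepsilon)$ is sufficient
for $\Pr\{F_u(\hat u_N)\ge1-\varepsilon\}\ge1-\delta$, and it is necessary when
$\theta=1-\varepsilon$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{main} with $k=1$, $i_1=m$ and $t_1=1-\varepsilon$. For $m=N$
the integral is $\theta^N$.
\end{proof}

In the \emph{direct approach} of \cite{CZ2}, the total number $n$ of draws is
fixed instead. Say that the experiment succeeds if some draw is accepted and the
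largest accepted value $\hat u_{\max}$ satisfies
$F_u(\hat u_{\max})\ge1-\varepsilon$.

\begin{corollary}
The direct approach succeeds with probability $1-(1-\rho+\rho\theta)^n$. Hence
the condition $n\ge\ln\delta/\ln(1-\rho\varepsilon)$ is sufficient for success
with probability at least $1-\delta$, and it is necessary when
$\theta=1-\varepsilon$.
\end{corollary}

\begin{proof}
Take $t_1=1-\varepsilon$. The experiment fails exactly when each draw is
rejected or lies in $A_1$. By \eqref{eq:mass}, one draw does so with probability
$1-\rho+\rho\theta$. This is at most $1-\rho\varepsilon$, with equality when
$\theta=1-\varepsilon$.
\end{proof}

For necessity, the hypothesis $\theta=1-\varepsilon$ cannot be replaced by
\eqref{eq:printed}. In the example of Remark~\ref{rem:eq} with
$\varepsilon=\frac12$ we have $\theta=0$ and $\rho=1$, so one sample suffices
for every $\delta$.

\end{document}
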